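\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\er}{\mathrm{er}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Monotone Learning with Few Extra Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rule is monotone if its expected error never increases with the size of the training set.
\citet{BDKMMS} showed that every learner $A$ with finitely many labels has a randomized monotone version. Given $m$ examples, that version is within $O(\sqrt{\log m/m})$ of the error that $A$ attains from a constant fraction of them, which may be about $m/30$.

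We show that the constant factor in the sample size is unnecessary, and we identify the trade-off that replaces it. Every learner $A$ can be converted, efficiently and as a black box, into a monotone learner $M$ whose expected error satisfies
\[
\sqrt{\er_M(m)}\le\sqrt{\er_A(n)}+O\Bigl(\sqrt{\tfrac{\log m}{m-n}}\Bigr)\qquad\text{for all $n<m$ simultaneously.}
\]
Thus $M$ comes within $\eps$ of any point on the learning curve of $A$ after only $O(\eps^{-2}\log(n/\eps))$ additional examples, and it retains the leading constant of power-law learning curves. The conversion is deterministic and allows infinite label sets.

We also prove that, however large $n$ is, a monotone learner which lags $g\le n$ examples behind $A$ must in general lose $\Omega(\sqrt{\log g/g})$ in error. This holds in binary classification, even for computationally unbounded learners that know $A$. The price of monotonicity is therefore $\Theta(\sqrt{\log n/g})$ for every lag $n^{\Omega(1)}\le g\le n$.
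\end{abstract}

\section{Introduction}

Standard learning algorithms can get worse when they receive more data \citep{DGL,Viering19}. In classification this can always be repaired: \citet{BDKMMS} wrap an arbitrary algorithm $A$ so that its expected error never goes up. Their wrapper, however, never trains $A$ on more than a seventh of the sample. This leads to the question studied here.
\begin{center}
How many examples does monotonicity cost?
\end{center}
Suppose that $A$ reaches some error with $n$ examples. Does a monotone learner need $30n$ examples to come close to it? Are $1.01n$ enough, or $n+\sqrt n$? And does it need to toss coins?

\paragraph{Notation.}
Let $X$ be a measurable space. The label set $Y$ is $\mathbb Z_k$ for some $k\ge2$, or $\mathbb Z$, or $\mathbb R$. In the last two cases we put $k=\infty$ and $1/k=0$. Up to renaming labels, this covers every standard Borel label space with at least two points. For a distribution $D$ on $X\times Y$, the \emph{loss} of a hypothesis $h:X\to Y$ is $L(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$, and its \emph{accuracy} is $1-L(h)$. A \emph{learning rule} $A$ maps finite sequences of examples to hypotheses, with $A(S)(x)$ jointly measurable. Its \emph{learning curve} is
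\[
\er_A(n)=\E_{S\sim D^n}L\bigl(A(S)\bigr),
\]
where the expectation includes the coins of $A$, if any. The dependence on $D$ is suppressed. We write $a_+=\max\{a,0\}$.

\subsubsection*{Monotone Learners}

\begin{definition}[Monotone learning rule]
A rule $M$ is \emph{monotone} if $\er_M(m+1)\le\er_M(m)$ for every distribution $D$ and every $m\ge1$.
\end{definition}

As in \citet{Pestov}, the curve starts at one example; Remark~\ref{r:zero} treats the empty sample. The main theorem of \citet{BDKMMS} states that for finite $Y$, every $A$ can be efficiently converted into a randomized monotone rule $M$ such that, for every $D$ and $m$,
\begin{equation}\label{eq:old}
\er_M(m)\le\er_A(m')+O\Bigl(\sqrt{\tfrac{\log m}{m}}\Bigr)\qquad\text{for some }m'\in\bigl[\tfrac m{30}-1,\,m\bigr].
\end{equation}
Our main result replaces the single point $m'$ by the whole curve before $m$.

\begin{theorem}[Few extra examples suffice]\label{t:main}
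Let $Y$ be finite or infinite. Every learning rule $A$ can be converted into a rule $M$ that accesses $A$ only as a black box and has the following properties.
\begin{enumerate}
\item $M$ is monotone.
\item For every distribution $D$ and all $0\le n<m$,
\begin{equation}\label{eq:main}
\sqrt{\er_M(m)}\le\sqrt{\er_A(n)}+130\sqrt{\frac{\ln(2m)}{m-n}}.
\end{equation}
\item $M$ tosses no coins of its own. On $m$ examples it calls $A$ at most $m$ times and takes $\mathrm{poly}(m)$ further steps, where evaluating a hypothesis and adding, subtracting or comparing labels count as single steps.
\end{enumerate}
\end{theorem}

Since losses are at most $1$, inequality~\eqref{eq:main} implies, for every \emph{lag} $1\le g\le m$,
\begin{equation}\label{eq:additive}
\er_M(m)\le\er_A(m-g)+260\sqrt{\ln(2m)/g}.
\end{equation}
The choice $g=\lceil m/2\rceil$ recovers \eqref{eq:old}. But the additive term already vanishes when $g=\omega(\log m)$, and one rule $M$ serves all lags. In terms of sample complexity, if $A$ has expected loss $\ell$ with $n\ge2$ examples, then $M$ has expected loss at most $\ell+\eps$ from
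\[
n+O\Bigl(\frac{\ell+\eps}{\eps^2}\log\frac n\eps\Bigr)
\]
examples onwards.

The term $1/\sqrt g$ is the precision of a hold-out set of size $g$. When $g\ll m$ one might hope to do much better by reusing the other examples, for instance through cross-validation, or by inspecting the code of $A$. Our second result rules this out.

\begin{theorem}[The trade-off is necessary]\label{t:lower}
Let $Y$ be binary and $g_0=10^6$. In each of the following cases there are a finite domain and a deterministic rule $A$ such that, for every monotone rule $M$ (possibly randomized and tailored to $A$), the stated inequality holds for some $D$ and some $m\in[n,3n]$.
\begin{enumerate}
\item For integers $g_0\le g\le n$: \quad $\er_M(m)\ge\er_A(m-g)+\frac1{60}\sqrt{\ln g/g}$.
\item For integers $g\ge0$ and $n\ge g_0(g+1)$: \quad $\er_M(m)\ge\max_{m-g\le m'\le m}\er_A(m')+\frac1{20\sqrt{g+1}}$.
\end{enumerate}
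\end{theorem}

By the first item, \eqref{eq:additive} is optimal up to a constant factor whenever $n^{\alpha}\le g\le n$ for a fixed $\alpha>0$, logarithm included. For smaller lags a factor $\sqrt{\log n/\log g}$ remains between our bounds. The second item shows that $1/\sqrt g$ must be paid even if, as in \eqref{eq:old}, we only ask to compete with \emph{some} $m'$ in the window.

We record two consequences of Theorem~\ref{t:main}.

\begin{corollary}[Leading constants are retained]
Suppose that under $D$ we have $\er_A(n)\le\ell+(c+o(1))n^{-\alpha}$, where either $0<\alpha<1/2$, or $\ell=0$ and $0<\alpha<1$. Then $\er_M(m)\le\ell+(c+o(1))m^{-\alpha}$.
\end{corollary}

To see this, take $m-n=\lceil m/\ln m\rceil$ and square \eqref{eq:main}. For comparison, \eqref{eq:old} multiplies $c$ by as much as $30^\alpha$ when $\alpha<1/2$, and it does not retain the rate when $\alpha\ge1/2$.

\begin{corollary}[Deterministic Bayes-consistent monotone learners]
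For $X=\mathbb R^d$ and every finite or countable $Y$ there is a deterministic monotone rule that is Bayes consistent under every distribution.
\end{corollary}

Indeed, \eqref{eq:main} gives $\lim_m\er_M(m)\le\inf_n\er_A(n)$, so $A$ may be any deterministic consistent rule, such as a cubic histogram with plurality vote.\footnote{The histogram estimate $\hat\eta_y$ of $\eta_y(x)=\Pr[y\mid x]$ converges in $L^1$ for each label $y$ \citep[Chapter~6]{DGL}. The excess loss is at most $\sum_y\E|\hat\eta_y-\eta_y|\le2\sum_y\E(\eta_y-\hat\eta_y)_+$, which tends to zero by dominated convergence.} The binary case is the theorem of \citet{Pestov}.

\subsection{Informal Explanation}

\paragraph{Candidates of Different Ages.}
Run $A$ on every prefix of the sample. At time $t$, the hypothesis trained on $n$ examples can be tested on the next $t-n$. Old candidates are known precisely and young ones only roughly, and a good candidate of any age must be adopted as soon as the data reveal it. Choosing the best confidence bound does this, but the resulting rule need not be monotone.

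\paragraph{Trading Instead of Switching.}
We keep a mixture of hypotheses. Before an example arrives, each pair fixes a stake. If exactly one of the two classifies the example correctly, it takes that much weight from the other. The expected loss of the mixture drops by the stake times the \emph{square} of the difference of the two losses. So trading is safe for any nonnegative stakes, including those based on wrong confidence bounds.

\paragraph{How Large Should the Stakes Be?}
Small stakes move weight too slowly. Large stakes can ruin a good hypothesis by chance. We therefore give each pair its own rate, determined by the gap between them that the data have certified so far. A newcomer can be on the favoured side of a stake only if it had the best confidence bound of all candidates when it entered. Hence a bad hypothesis is either old, and is quickly drained, or young, and has almost no weight.

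\paragraph{Where Does the Initial Weight Come From?}
A newcomer needs some weight to start with, and handing weight to an untested hypothesis may increase the loss. We take it from a reserve held by a deliberately poor constant classifier. Most of the released weight goes to a better constant classifier, and the gain pays for the tiny share of the newcomer.

\paragraph{Why Can the Sample Not Be Reused?}
In the lower bound, large groups of examples jointly carry noisy hints about the parity of their labels. A hint is invisible until its whole group has been drawn. With groups of size about $n/g$, a test point completes a group with constant probability, while the entire sample contains only $O(g)$ complete groups. Thus $A$ can use a hint to predict, but the sample offers only $O(g)$ checks on which kind of hint is reliable.

\subsection{Technical Contributions}

The proofs have three parts.
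\begin{itemize}
\item[(i)] Section~\ref{sec:general} lists conditions on a sequence of mixtures under which it yields a deterministic learner that is exactly monotone.
\item[(ii)] Section~\ref{sec:trade} constructs such a sequence. The main step is Lemma~\ref{l:growth}: with our pair-dependent rates, the reciprocal of the total weight of the good hypotheses is a supermartingale, and it contracts as long as old bad hypotheses hold weight. This is what handles all lags at once.
\item[(iii)] Section~\ref{sec:lower} gives the lower bound. It is information-theoretic and places no restriction on the access of $M$ to $A$.
\end{itemize}

\subsection{Related Work}

\citet{DGL} asked whether a universally consistent rule can be monotone, and \citet{Viering19} raised the question for other learning problems. \citet{Viering20} and \citet{Mhammedi} gave wrappers that replace the current hypothesis only after a statistical test. These are monotone with high probability or, in the latter work, also in expectation up to an additive term. Exact monotonicity of maximum likelihood in some well-specified parametric models was proved by \citet{SY}.

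\paragraph{Comparing with the Known Monotone Learners.}
\citet{Pestov} built one particular deterministic rule for binary labels that is monotone and consistent. To our knowledge, \eqref{eq:old} is the best published guarantee for an exactly monotone wrapper around an arbitrary classification rule. From \citet{BDKMMS} we take the use of prefixes and the idea of shifting the labels of a hypothesis cyclically so that it is no worse than chance. Our requirement that two different labels be seen before any risk is taken resembles the label-diversity test of Pestov.

\paragraph{Expedient Updates.}
That replicator-type updates improve the expected payoff at every step is classical, under the name \emph{absolute expediency} \citep{LT,BMS}, and our trading step is of this type. Its second-order analysis is in the spirit of the Prod algorithm \citep{CMS}. A guarantee that holds for all lags resembles strongly adaptive regret \citep{DGS}, which by itself gives no monotonicity. We also use the extractor of \citet{vN} and a discrete Nash inequality, proved by the standard local averaging argument (see \citealp{DSC}).

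\paragraph{Limits of Validation.}
\citet{LB} prove limits on black-box tests of the performance of an algorithm, and \citet{NUW} prove lower bounds on the error of cross-validation. Theorem~\ref{t:lower} concerns the loss of an arbitrary learner rather than the quality of a test or an estimate. Its ingredients, additive secret sharing, planted noisy parities and the second moment method, are standard.

\section{General Framework}\label{sec:general}

Until Section~\ref{sec:wrap}, the rule $A$ is deterministic. Let $z_t=(x_t,y_t)$, $t\ge1$, be independent draws from $D$, and let $\cF_t$ be generated by $z_1,\dots,z_t$. Put
\[
\rho=\Pr[y_1\ne y_2],\qquad T(t)=\text{the least power of two greater than }t.
\]
A \emph{mixture process} $P$ maps $z_1,\dots,z_t$ deterministically to a finite list $P_t$ of hypotheses with nonnegative weights that sum to one. Write $\er_P(t)=\E\E_{f\sim P_t}L(f)$.

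\begin{definition}[Sufficient conditions]\label{d:good}
A mixture process is \emph{adequate} for $A$ if the following hold for every $D$.
\begin{itemize}
\item[\bf(C0)] $P_1,\dots,P_4$ are point masses, $\er_P(4)\le2\rho$, and all weights in $P_t$ are multiples of $T(t)^{-12}$.
\item[\bf(C1)] $\er_P(t+1)\le\er_P(t)$ for all $t\ge1$.
\item[\bf(C2)] $\sqrt{\er_P(m)}\le\sqrt{\er_A(n)}+90\sqrt{\ln(2m)/(m-n)}$ for all $0\le n<m$.
\end{itemize}
\end{definition}

By (C0), an exact draw from $P_t$ takes $q_t$ fair bits, where $q_t=0$ for $t\le4$ and $q_t=12\log_2T(t)$ for $t\ge5$. The following rule extracts these bits from the sample, and pauses the process whenever it is short of them.

\begin{tcolorbox}
\begin{center}{\bf The Learning Rule $M$}\end{center}
Start with $t=0$ and an empty list of bits. While unread examples remain:
\begin{itemize}
\item If the list has at least $q_{t+1}$ bits, pass the next example to the process and increase $t$ by one.
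\item Otherwise read the next two examples, stopping if only one remains. If their labels $y,y'$ differ, append the bit $1[y<y']$ to the list.
\end{itemize}
Output the hypothesis drawn from $P_t$ by the first $q_t$ bits of the list.
\end{tcolorbox}

\begin{proposition}\label{p:derand}
If $P$ is adequate for $A$, then $M$ is monotone and satisfies \eqref{eq:main}.
\end{proposition}

\begin{proof}
Generate the input of $M$ from two independent sources. When $M$ decides to pass an example, supply the next $z_t$. When it decides to read a pair, supply a fresh pair from $D^2$. Each decision depends only on earlier examples, so the input is i.i.d.\ with law $D$, and the runs for all sample sizes are coupled.

Let $N_m$ be the final value of $t$ on $m$ examples. It is nondecreasing in $m$ and at least $\min\{m,4\}$. It is determined by the pattern that records which pairs have different labels. Given this pattern, the bits are independent and fair, by symmetry within each pair, and they are independent of $(z_t)$. Hence
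\[
\er_M(m)=\E\,\er_P(N_m),
\]
and (C1) shows that $M$ is monotone.

Let $g=m-n$. For $g<8$, inequality~\eqref{eq:main} is trivial. Otherwise put $s=\lfloor g/4\rfloor\ge g/8$ and $q=q_m\le12\log_2(2m)$. If $s\rho<2q$, then $\er_M(m)\le\er_P(4)\le2\rho\le32q/g$, which implies \eqref{eq:main}.

If $s\rho\ge2q$, then by the Chernoff bound the first $s$ pairs yield at least $q$ bits, except with probability $\exp(-s\rho/8)\le\exp(-q/4)\le1/m$. When they do, no further pair is read among the first $m$ examples, so $N_m\ge m-2s$. Thus $\er_M(m)\le\er_P(m-2s)+1/m$. Since $m-2s\ge n+g/2$, condition (C2) gives
\[
\sqrt{\er_M(m)}\le\sqrt{\er_A(n)}+90\sqrt{2\ln(2m)/g}+1/\sqrt m,
\]
and \eqref{eq:main} follows.
\end{proof}

\section{The Trading Process}\label{sec:trade}

The mixtures $P_1$ and $P_2$ are point masses on the constant hypothesis $y_1+1$. The mixtures $P_3$ and $P_4$ are point masses on the \emph{reserve}, which is the constant $y_1$ if $y_2=y_3$ and the constant $y_1+1$ otherwise.

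For $t\ge4$, \emph{round} $t$ reads $z_{t+1}$ and turns $P_t$ into $P_{t+1}$. Rounds with the same value of $T=T(t)$ form a \emph{phase}, which thus consists of the rounds $T/2,\dots,T-1$. The parameters of the phase are
\[
\Lambda=3\log_2T\ge9,\qquad\delta=8T^{-2},\qquad\sigma=T^{-8}.
\]
Let $h_n=A(z_1,\dots,z_n)$ for $n\ge0$. For $s<t$, let $\hat L_{s,t}(f)$ be the fraction of $z_{s+1},\dots,z_t$ on which $f$ errs. With the value of $\Lambda$ in round $t$, define confidence bounds for $\sqrt{L(f)}$ by
\[
\mathrm{up}_{s,t}(f)=\sqrt{\hat L_{s,t}(f)}+\sqrt{\frac{\Lambda}{t-s}},\qquad
\mathrm{lo}_{s,t}(f)=\sqrt{\hat L_{s,t}(f)}-\sqrt{\frac{\Lambda}{t-s}},
\]
and put $\mathrm{lo}_{t,t}(f)=0$.

Besides the reserve, $P_t$ consists of \emph{items}. Item $i$ has a hypothesis $f_i$, an arrival time $a_i\le t$ and a weight $w_i$. It may also hold a \emph{certificate}, which is a number $c_i>0$. Different items may have the same hypothesis. All certificates are discarded at the end of each phase.

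\begin{tcolorbox}
\begin{center}{\bf Round $t$ of the Trading Process}\end{center}
\begin{enumerate}
\item \emph{Leader.} Let $\gamma_t=\min_{0\le n<t}\mathrm{up}_{n,t}(h_n)$, and let $u_t=h_n$ for the least minimizing $n$. Call the round \emph{open} if $\gamma_t<1$ and $y_1,\dots,y_t$ are not all equal.
\item \emph{Stakes.} For each item $j$ let $v_j=\mathrm{lo}_{a_j,t}(f_j)$. For each ordered pair of distinct items put
\[
\lambda_{ij}=\begin{cases}\frac14(1-c_i/v_j)&\text{if $i$ holds a certificate $c_i<v_j$,}\\0&\text{otherwise.}\end{cases}
\]
Let $\phi_{ij}$ be $\lambda_{ij}w_iw_j$ rounded down to a multiple of $T^{-12}$.
\item \emph{Trade.} Read $z_{t+1}$ and let $d_{ij}=1[f_j\text{ errs on }z_{t+1}]-1[f_i\text{ errs on }z_{t+1}]$. For all pairs at once, add $\phi_{ij}d_{ij}$ to $w_i$ and subtract it from $w_j$.
\item \emph{Release.} Remove weight $\delta$ from the reserve and create items with arrival time $t+1$.
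\begin{enumerate}
\item If the round is open, create an item of weight $\sigma$ with hypothesis
$x\mapsto u_t(x)+y_{t+1}-u_t(x_{t+1})$. If $u_t(x_{t+1})=y_{t+1}$, so that this hypothesis is $u_t$, give it the certificate $\gamma_t$.
\item Give the remaining released weight to an item with the constant hypothesis $y_{t+1}$.
\end{enumerate}
\end{enumerate}
\end{tcolorbox}

\begin{proposition}\label{p:trade}
The trading process is adequate for $A$.
\end{proposition}

We verify the three conditions in turn.

\subsection{Basic Properties and Condition (C0)}

Trading preserves the total weight. Item $i$ loses at most $\sum_j(\phi_{ij}+\phi_{ji})\le w_i/2$ in a round, so its weight stays positive. A phase releases $(T/2)\delta=4/T$, and these amounts sum to $1$ over $T=8,16,\dots$. Hence the reserve is never exhausted, and its weight in $P_t$ is at most $8/T(t)$. The mixture $P_t$ has fewer than $2T(t)$ items, and all its weights are multiples of $T(t)^{-12}$.

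Let $p_y=\Pr[y_1=y]$, which is nonzero for at most countably many $y$, and put
\[
b=\sum_yp_y^2=1-\rho,\qquad b'=\sum_yp_yp_{y+1}.
\]
By Cauchy--Schwarz, $b\ge b'$ and $b\ge1/k$. The constants $y_1$ and $y_1+1$ have expected accuracies $b$ and $b'$. Since $y_1$ is independent of $(y_2,y_3)$, the expected accuracy of the reserve is
\begin{equation}\label{eq:reserve}
(1-\rho)b+\rho b'=b-\rho(b-b').
\end{equation}
Therefore $\er_P(4)=\rho+\rho(b-b')\le2\rho$, which completes (C0). Also $\er_P(1)=\er_P(2)\ge\er_P(3)=\er_P(4)$.

\subsection{Condition (C1)}

We first bound from below the gain from releasing weight.

\begin{lemma}[A Nash inequality]\label{l:nash}
$b-b'\ge\frac16b^2(b-1/k)$.
\end{lemma}

\begin{proof}
We may assume $b>0$. Let $p^{(j)}\in\ell^2(Y)$ be the translate $p^{(j)}_y=p_{y+j}$. By the triangle inequality,
\[
b-\langle p,p^{(j)}\rangle=\tfrac12\|p-p^{(j)}\|^2\le\tfrac{j^2}2\|p-p^{(1)}\|^2=j^2(b-b').
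\]
For an integer $1\le q\le k$ the labels $y,\dots,y+q-1$ are distinct, so $\sum_{j=0}^{q-1}\langle p,p^{(j)}\rangle\le1$. Averaging over $0\le j<q$ gives $b-1/q\le\frac{q^2}3(b-b')$. Take $q=\min\{k,\lceil2/b\rceil\}$. Then $q\le3/b$ and $b-1/q\ge\frac12(b-1/k)$, and the claim follows.
\end{proof}

Next we bound the harm done by the item of Step 4(a). For a hypothesis $h$ let
\[
\kappa(h)=\sum_{s\in Y}\Pr_{(x,y)\sim D}[y-h(x)=s]^2\ \ge\ \max\bigl\{1/k,\ (1-L(h))^2\bigr\}.
\]
Given $\cF_t$, the expected accuracy of that item is $\kappa(u_t)$.

\begin{lemma}\label{l:harm}
Let $B_t$ be the event that round $t$ is open and $\kappa(u_t)<b$. Then $\Pr[B_t]\le4T^5\rho b^2$.
\end{lemma}

\begin{proof}
In an open round one of $y_2,\dots,y_t$ differs from $y_1$, so $\Pr[B_t]\le T\rho$.

For a second bound, suppose that the round is open with minimizer $n$, and let $r=\sqrt{\Lambda/(t-n)}$. From $\gamma_t<1$ we get $t-n>\Lambda$ and $1-\hat L_{n,t}(h_n)>r$. So $h_n$ is correct on more than $r(t-n)>\Lambda\ge4$ of the examples $z_{n+1},\dots,z_t$. Now fix $n$ and condition on $\cF_n$. If $\kappa(h_n)<b$, the accuracy of $h_n$ is below $\sqrt b$, and the probability that it is correct on at least four of these examples is at most $T^4b^2$. A union bound over $n$ gives $\Pr[B_t]\le T^5b^2$.

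Finally, $\rho+b=1$ implies $\max\{\rho,b^2\}\ge1/4$, and hence $\min\{\rho,b^2\}\le4\rho b^2$.
\end{proof}

\begin{lemma}\label{l:c1}
Condition (C1) holds.
\end{lemma}

\begin{proof}
It remains to consider a round $t\ge4$. The stakes are $\cF_t$-measurable and $\E[d_{ij}\mid\cF_t]=L(f_j)-L(f_i)$. So, given $\cF_t$, the trade changes the loss of the mixture in expectation by
\[
-\sum_{i,j}\phi_{ij}\bigl(L(f_j)-L(f_i)\bigr)^2\le0.
\]
By \eqref{eq:reserve}, the release increases the expected accuracy by
\begin{align*}
\delta\rho(b-b')+\sigma\E\bigl[1[\text{round $t$ is open}]\,(\kappa(u_t)-b)\bigr]
&\ge\delta\rho(b-b')-\sigma(b-1/k)\Pr[B_t]\\
&\ge\rho b^2(b-1/k)\bigl(\delta/6-4\sigma T^5\bigr),
\end{align*}
where the last step uses Lemmas~\ref{l:nash} and~\ref{l:harm}. This is nonnegative, because $\delta/6=\frac43T^{-2}$, $4\sigma T^5=4T^{-3}$ and $T\ge8$.
\end{proof}

\subsection{Condition (C2)}

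Fix $D$ and $n<m$, and let $g=m-n$. Condition (C2) is trivial for $g<40$, so assume $g\ge40$ and put $N=\lfloor g/10\rfloor\ge g/20$. The interval $(m-g/2,m]$ contains at least $g/2$ integers. It lies inside $(m/2,m]$, so it meets at most two phases. Since $g/4\ge2N+1$, it contains rounds
\[
t_0,\qquad t_1=t_0+N,\qquad t_2=t_0+2N
\]
of a single phase. From now on $T,\Lambda,\delta,\sigma$ refer to this phase. Note that $t_0-n\ge2N$ and $4N\le T\le2m$. Put
\[
\eps=\sqrt{\Lambda/N}\le10\sqrt{\ln(2m)/g},\qquad\theta=\sqrt{L(h_n)}+2\eps.
\]
The variable $\theta$ is $\cF_n$-measurable. It suffices to prove
\begin{equation}\label{eq:goal}
\sqrt{\er_P(m)}\le\sqrt{\er_A(n)}+9\eps.
\end{equation}
We may assume $\eps<1$. We may also assume $\rho>\eps^2$, since otherwise $\er_P(m)\le\er_P(4)\le2\eps^2$.

\paragraph{Valid confidence bounds.}
Call round $t$ \emph{sound} if $\mathrm{lo}_{s,t}(f)\le\sqrt{L(f)}\le\mathrm{up}_{s,t}(f)$ whenever $s<t$ and $f$ is either $h_s$ or the hypothesis of an item with arrival time $s$. Let $\cG_t\in\cF_t$ be the event that all rounds from $T/2$ to $t$ are sound. These events decrease with $t$.

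The mean $\hat p$ of $q$ independent Bernoulli($p$) variables satisfies $\Pr[|\sqrt{\hat p}-\sqrt p|>r]\le2\exp(-qr^2)$ \citep{Okamoto}. (This is the Chernoff bound together with $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$.) For each $s$, soundness involves at most three hypotheses, all determined by $\cF_s$. Since $\exp(-\Lambda)\le T^{-3}$,
\begin{equation}\label{eq:sound}
\Pr[\cG_{t_2}^c]\le\tfrac T2\cdot3T\cdot2T^{-3}=3/T.
\end{equation}

\paragraph{Good, old and young items.}
Write $\ell_i=\sqrt{L(f_i)}$. For $t_0\le t\le t_2$, let $H_t$ be the set of items of $P_t$ that hold a certificate $c_i\le\theta$ in round $t$, and let $W_t$ be their total weight in $P_t$. The sets $H_t$ increase with $t$, because we stay within one phase. An item is \emph{old} if $a_i\le t_0$, and \emph{young} otherwise. On $\cG_t$ the following hold.
\begin{itemize}
\item[(a)] Every round $s\le t$ of the phase has $\sqrt{L(u_s)}\le\gamma_s$, so every certificate satisfies $\ell_i\le c_i$. If moreover $s\ge t_0$, then $\gamma_s\le\mathrm{up}_{n,s}(h_n)\le\theta$. Hence every certified young item is in $H_t$.
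\item[(b)] If $\lambda_{ij}>0$ in round $t$, then $\ell_i\le c_i<v_j\le\ell_j$. If also $j\in H_t$, then $c_i<\ell_j\le c_j\le\theta$, so $i\in H_t$.
\item[(c)] If $t\ge t_1$ and $j$ is old, then $v_j\ge\ell_j-2\eps$ in round $t$.
\end{itemize}
On $\cG_t\cap\{W_t>0\}$ define, with the stakes of round $t$,
\[
\mu_t=\frac1{W_t}\sum_{i\in H_t,\ j\notin H_t}\phi_{ij}(\ell_j^2-\ell_i^2),
\]
and put $\mu_t=0$ elsewhere. By (b), $\mu_t\ge0$.

\begin{lemma}[Good items gain weight]\label{l:growth}
Let $t_0\le t<t_2$. On $\cG_t\cap\{W_t>0\}$ we have $W_{t+1}>0$ and
\begin{equation}\label{eq:super}
\E\bigl[1/W_{t+1}\mid\cF_t\bigr]\le\exp(-\mu_t/2)/W_t.
\end{equation}
If moreover $t\ge t_1$, then on the same event the weights of $P_t$ satisfy
\begin{equation}\label{eq:drift}
\sum_{j\text{ old}}w_j(\ell_j-\theta-2\eps)_+^2\le4\mu_t+4T^{-10}/W_t.
\end{equation}
\end{lemma}

\begin{proof}
All sums over pairs in this proof range over $i\in H_t$ and $j\notin H_t$. Trades inside $H_t$ cancel, and by (b) there is no positive stake $\phi_{ji}$ with $j\notin H_t$ and $i\in H_t$. A new item can only add weight. Hence
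\[
W_{t+1}\ge W_t(1+\xi),\qquad\text{where }\xi=\frac1{W_t}\sum\phi_{ij}d_{ij}.
\]
We have $\E[\xi\mid\cF_t]=\mu_t$. Since $\sum w_iw_j\le W_t$ and $\phi_{ij}\le\lambda_{ij}w_iw_j$, we have $|\xi|\le1/4$ and, by Cauchy--Schwarz,
\[
\xi^2\le\frac1{W_t}\sum\frac{\phi_{ij}^2}{w_iw_j}d_{ij}^2\le\frac1{W_t}\sum\phi_{ij}\lambda_{ij}d_{ij}^2.
\]
If $\lambda_{ij}>0$, then (b) gives
\[
\lambda_{ij}\E[d_{ij}^2\mid\cF_t]\le\frac{\ell_j-\ell_i}{4\ell_j}\,(\ell_i^2+\ell_j^2)\le\frac{\ell_j^2-\ell_i^2}4.
\]
Thus $\E[\xi^2\mid\cF_t]\le\mu_t/4$. For $\xi\ge-1/4$ we have $1/(1+\xi)\le1-\xi+\frac43\xi^2$. Therefore $\E[1/(1+\xi)\mid\cF_t]\le1-\frac23\mu_t$, which gives \eqref{eq:super}.

For \eqref{eq:drift}, let $j$ be old with $\ell_j>\theta+2\eps$. By (a), $j\notin H_t$. By (c), every $i\in H_t$ satisfies $v_j-c_i\ge\ell_j-\theta-2\eps>0$. So by (b),
\[
\lambda_{ij}(\ell_j^2-\ell_i^2)\ge\frac{v_j-c_i}{4v_j}\,(v_j^2-c_i^2)\ge\frac{(\ell_j-\theta-2\eps)^2}4.
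\]
Multiply by $w_iw_j/W_t$ and sum over these pairs. There are at most $T^2$ of them, and rounding lowers each stake by at most $T^{-12}$. The other terms of $\mu_t$ are nonnegative, so \eqref{eq:drift} follows.
\end{proof}

Let $\tau$ be the first $t\in[t_0,t_1]$ with $W_t\ge\sigma$, or $\infty$ if there is none. Let $\cE=\{\tau\le t_1\}\cap\cG_{t_2}$.

\begin{lemma}[A good item arrives]\label{l:seed}
$\Pr[\{\theta\le1-\eps\}\cap\cE^c]\le4/T$.
\end{lemma}

\begin{proof}
The first $t_0\ge2N$ labels are all equal with probability at most $(1-\rho)^N\le\exp(-\eps^2N)\le T^{-3}$. Suppose that they are not, that $\cG_{t_2}$ holds, and that $\theta\le1-\eps$. By (a), each round $s\in[t_0,t_1)$ is then open, with $\gamma_s\le\theta$ and $L(u_s)\le1-\eps$. If $u_s$ is correct on $z_{s+1}$ in one of these rounds, then $W_{s+1}\ge\sigma$ and $\cE$ holds. By successive conditioning, the probability that in all $N$ rounds $L(u_s)\le1-\eps$ and $u_s$ errs on $z_{s+1}$ is at most $(1-\eps)^N\le T^{-3}$. With \eqref{eq:sound}, the total is at most $3/T+2T^{-3}\le4/T$.
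\end{proof}

\begin{lemma}[Uncertified young items are light]\label{l:young}
Let $U_t$ be the total weight in $P_t$ of the young items without a certificate. Then $\E[1[\cG_t]\,U_t]\le4/T$ for $t_0\le t\le t_2$.
\end{lemma}

\begin{proof}
We have $U_{t_0}=0$. An uncertified item $j$ has $\phi_{ji}=0$ for all $i$. So on $\cG_t$ the conditional expected change of its weight is $-\sum_i\phi_{ij}(\ell_j^2-\ell_i^2)$, which is at most zero by (b). New items add at most $\delta$. Hence $\E[1[\cG_{t+1}]\,U_{t+1}]\le\E[1[\cG_t]\,U_t]+\delta$, and there are at most $T/2$ rounds.
\end{proof}

\begin{lemma}\label{l:c2}
Inequality~\eqref{eq:goal}, and hence Condition (C2), holds.
\end{lemma}

\begin{proof}
On $\{\tau\le t_1\}$ define, for $\tau\le t\le t_2$,
\[
Z_t=\frac1{W_t}\exp\Bigl(\frac12\sum_{s=\tau}^{t-1}\mu_s\Bigr)\quad\text{on }\cG_t,\qquad Z_t=0\quad\text{elsewhere.}
\]
By \eqref{eq:super} and $\cG_{t+1}\subseteq\cG_t$, this is a nonnegative supermartingale from the stopping time $\tau$ onwards, with $Z_\tau\le1/\sigma=T^8$. So $\E[1[\cE]\,Z_t]\le T^8$ for $t_1\le t\le t_2$. As $\mu_s\ge0$ and $W_{t_2}\le1$, it follows that
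\[
\E\bigl[1[\cE]/W_t\bigr]\le T^8\quad(t_1\le t\le t_2),\qquad
\E\exp\Bigl(\frac12\,1[\cE]\sum_{t=t_1}^{t_2-1}\mu_t\Bigr)\le1+T^8.
\]
By Jensen's inequality, $\E\bigl[1[\cE]\sum_{t=t_1}^{t_2-1}\mu_t\bigr]\le2\ln(1+T^8)\le6\Lambda$.

Now let
\[
R_t=\E_{f\sim P_t}\Bigl(\sqrt{L(f)}-\theta-2\eps\Bigr)_+^2\in[0,1].
\]
If $\theta>1-\eps$, then $R_t=0$. On $\cE$, certified young items contribute nothing to $R_t$, by (a). Uncertified young items contribute at most $U_t$, and the reserve at most $8/T$. For $t_1\le t<t_2$, old items are covered by \eqref{eq:drift}. Using Lemma~\ref{l:young} on $\cE$ and Lemma~\ref{l:seed} on its complement, we obtain
\[
\frac1N\sum_{t=t_1}^{t_2-1}\E R_t\le\frac{24\Lambda}N+\frac4{T^2}+\frac4T+\frac8T+\frac4T\le24\eps^2+\frac{17}{4N}\le25\eps^2.
\]
Choose $t\in[t_1,t_2)$ with $\E R_t\le25\eps^2$. For every $f$,
\[
\sqrt{L(f)}\le\sqrt{L(h_n)}+4\eps+\Bigl(\sqrt{L(f)}-\theta-2\eps\Bigr)_+.
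\]
Take $L^2$ norms under the joint law of the sample and $f\sim P_t$. Minkowski's inequality gives $\sqrt{\er_P(t)}\le\sqrt{\er_A(n)}+9\eps$. Since $t\le m$, condition (C1) yields \eqref{eq:goal}.
\end{proof}

This completes the proof of Proposition~\ref{p:trade}.

\section{A Lower Bound in Binary Classification}\label{sec:lower}

A monotone learner must keep whatever accuracy it had at earlier sample sizes. We therefore construct a rule $A$ that tries $K$ methods on consecutive blocks of sample sizes, in such a way that no learner can match the best method soon afterwards. In this section the labels are $\pm1$.

\begin{proposition}\label{p:lower}
Let $K\ge10^6$, $w\ge1$ and $n$ be integers with $G:=Kw\le n$. There are a finite domain $X$ and a deterministic rule $A$ with the following property. For every, possibly randomized, rule $M$ there are a distribution $D$ and an index $0\le J<K$ such that
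\[
\er_M(n+2G)\ge\er_A(n')+\frac1{60}\sqrt{\frac{\ln K}G}\qquad\text{whenever }n+Jw\le n'<n+(J+1)w.
\]
\end{proposition}

\begin{proof}
Put
\[
N=n+2G,\qquad r=\lceil n/G\rceil,\qquad p=\binom n{r-1}^{-1},\qquad\beta=\sqrt{\frac{\ln K}{122\,G}}.
\]
Let $V$ be a finite set so large that $N+1$ uniform draws from it are distinct, except with probability at most $\beta/1000$.

\paragraph{A random distribution.}
Draw independently a uniform index $J\in\{0,\dots,K-1\}$, uniform labels $y_v\in\{\pm1\}$ for $v\in V$, and a hypergraph $E$ that contains each $r$-subset of $V$ independently with probability $p$. Given these, independently for each $e\in E$ and $0\le j<K$, draw signs $(s_{v,e,j})_{v\in e}$ with probability mass function
\[
2^{-r}\bigl(1+\beta\,1[j=J]\,\chi_{e,j}\bigr),\qquad\text{where }\chi_{e,j}=\prod_{v\in e}s_{v,e,j}\,y_v.
\]
Thus $\chi_{e,J}$ has conditional mean $\beta$, while any proper subset of the $r$ signs is uniform. Let $x_v$ be the record consisting of $v$, the list of edges that contain $v$, and all the signs $s_{v,e,j}$ of $v$. Let $D$ be uniform on $\{(x_v,y_v):v\in V\}$. The domain $X$ is the finite set of all possible records.

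\paragraph{The rule $A$.}
On a sample whose size lies in $[n+jw,\,n+(j+1)w)$, where $0\le j<K$, the rule keeps the first $n$ examples. Given $x_v$, it finds the first edge $e\ni v$, in a fixed order, whose other vertices all occur among these examples. It then predicts
\[
s_{v,e,j}\prod_{u\in e\setminus\{v\}}s_{u,e,j}\,y_u.
\]
Whenever this recipe does not apply, it predicts $+1$. The rule does not depend on the random choices above.

The vertices of the $N$ training examples and of the test example are independent of those choices. Condition on them, assume that they are distinct, and call them $v_1,\dots,v_N,v$. A prediction $\hat y$ errs with probability $(1-\E[\hat yy_v])/2$, so we compare the values of $\E[\hat yy_v]$ for $A$ and for $M$.

\paragraph{The advantage of $A$.}
Run $A$ at a sample size in block $J$. There are $1/p$ possible edges made of $v$ and $r-1$ of $v_1,\dots,v_n$. If one is present, then $\hat yy_v=\chi_{e,J}$ for the selected edge $e$. Otherwise $\hat yy_v=y_v$, which has mean zero given $E$. Hence
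\begin{equation}\label{eq:advA}
\E[\hat yy_v]=\beta\bigl(1-(1-p)^{1/p}\bigr)\ge0.63\,\beta.
\end{equation}

\paragraph{The advantage of $M$.}
Condition also on $E$ and on the coins of $M$. Among the edges inside $\{v_1,\dots,v_N,v\}$, let $E_0$ be those that avoid $v$ and $E_1$ those that contain it. Consider the labels and signs of these $N+1$ vertices. Every other edge contributes only a proper subset of its signs. So, with respect to the uniform measure $\mathsf U$, their joint density is
\[
\frac1K\sum_{j}F_jF'_j,\qquad F_j=\prod_{e\in E_0}(1+\beta\chi_{e,j}),\qquad F'_j=\prod_{e\in E_1}(1+\beta\chi_{e,j}).
\]
As functions of these variables, neither $F_j$ nor the prediction $\hat y$ of $M$ involves $y_v$. Hence $\mathbb E_{\mathsf U}[\hat yy_vF_j]=0$. Under $\mathsf U$ the variables $\chi_{e,j}$ with $e\in E_0\cup E_1$ are independent fair signs, so the $K$ variables $F_j(F'_j-1)$ are independent with mean zero. By Cauchy--Schwarz, the conditional advantage of $M$ is
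\begin{equation}\label{eq:second}
\mathbb E_{\mathsf U}\Bigl[\hat yy_v\cdot\frac1K\sum_jF_j(F'_j-1)\Bigr]\le\sqrt{\frac1K\,(1+\beta^2)^{|E_0|}\Bigl((1+\beta^2)^{|E_1|}-1\Bigr)}.
\end{equation}

We now average over $E$. The counts $|E_0|$ and $|E_1|$ are independent binomial variables. Since $r-1<n/G\le n/3$ and $N\le3n$, their means $\nu_0,\nu_1$ satisfy
\[
\nu_1=p\binom N{r-1}=\prod_{i=0}^{r-2}\Bigl(1+\frac{2G}{n-i}\Bigr)\le\exp\Bigl(\frac{3G(r-1)}n\Bigr)\le20.1,\qquad
\nu_0=\nu_1\frac{N-r+1}r\le61\,G.
\]
Therefore
\[
\E(1+\beta^2)^{|E_0|}\le\exp(\beta^2\nu_0)\le\sqrt K,\qquad
\E(1+\beta^2)^{|E_1|}-1\le\exp(\beta^2\nu_1)-1\le41\beta^2,
\]
where the last step uses $\beta^2\nu_1\le1$. By \eqref{eq:second} and Jensen's inequality, the advantage of $M$ is at most
\begin{equation}\label{eq:advM}
\sqrt{41}\,K^{-1/4}\beta\le0.21\,\beta.
\end{equation}

\paragraph{Conclusion.}
By \eqref{eq:advA} and \eqref{eq:advM}, when the vertices are distinct the error probability of $M$ exceeds that of $A$ by at least $0.21\beta$. Repeated vertices have probability at most $\beta/1000$. So the average of $\er_M(N)-\er_A(n+Jw)$ over $(D,J)$ is at least $0.2\beta\ge\frac1{60}\sqrt{\ln K/G}$. Some $(D,J)$ attains this value, and $\er_A$ is constant on block $J$.
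\end{proof}

\section{Wrapping Up}\label{sec:wrap}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For deterministic $A$, Items 1 and 2 follow from Propositions~\ref{p:derand} and~\ref{p:trade}. The process calls $A$ once on each prefix of the examples passed to it, so at most $m$ times. It maintains $O(m)$ items whose weights have $O(\log m)$ bits. Each comparison or rounding involves a bounded number of square roots of rationals with $O(\log m)$ bits, and can be done exactly in polynomial time. This proves Item 3.

If $A$ is randomized, fix the coins that it uses at each input length. This gives a deterministic rule, to which the above applies. Now average over the coins. Monotonicity is preserved by averaging. So is \eqref{eq:main}, because $x\mapsto(\sqrt x+c)^2$ is concave for $c\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
For the first item, apply Proposition~\ref{p:lower} with $K=g$ and $w=1$, and take $m=n+J+g$. For the second, apply it with $K=g_0$ and $w=g+1$, and take $m=n+(J+1)w-1$. Then $[m-g,m]$ is block $J$, and $\sqrt{\ln g_0}/60\ge1/20$. In both cases $n\le m\le n+2G\le3n$, and monotonicity gives $\er_M(m)\ge\er_M(n+2G)$.
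\end{proof}

\begin{remark}[The empty sample]\label{r:zero}
No deterministic consistent rule is monotone from $m=0$. Suppose that it predicts $a$ at $x$ on the empty sample, and let $a'\ne a$. Under the distribution with masses $2/3$ and $1/3$ on $(x,a)$ and $(x,a')$, monotonicity forces it to predict $a$ on every sample, including those that contain only $(x,a')$.

If $Y$ is finite and coins are allowed, our construction does extend to $m=0$. Let the reserve be a uniformly random constant, use it as $P_0,\dots,P_4$, drop the condition on the labels from the definition of an open round, and output a draw from $P_m$. The reserve has expected accuracy $1/k$ and each new item has expected accuracy at least $1/k$, which gives (C1). The proof of (C2) used $\rho>\eps^2$ only for the dropped condition, so it applies as well.
\end{remark}

\section{Open Questions and Future Research}

\paragraph{Very Short Lags.}
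For $g=n^{o(1)}$ the price of monotonicity lies between $\sqrt{\log g/g}$ and $\sqrt{\log n/g}$. Is there a function $g(\eps)$, independent of $n$, such that every classification rule $A$ has a monotone version with $\er_M(n+g(\eps))\le\er_A(n)+\eps$ for all $n$ and $D$?

\paragraph{Small Losses.}
In our lower bound the losses are close to $1/2$. When $\er_A(n)=0$, Theorem~\ref{t:main} gives $\er_M(n+g)=O(\log(n+g)/g)$. We do not know whether this is close to optimal for $g\ll n$.

\paragraph{Stable Learners.}
The rule of Section~\ref{sec:lower} is very sensitive to its sample. For a stable rule, training examples can also serve for validation. Which stability assumptions allow exact monotonicity with no lag and a vanishing loss in accuracy?

\end{document}
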